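# A Characterization of L-Extendable Functions in Dimension Three and of Slope-Preserving L-Convex Relaxations in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $\mathbb Z^n$ is L-extendable if it is the restriction of a $\frac12$UJ-convex function on the half-integral lattice, called a relaxation. Yokoyama, Iwamasa, and Kimura determined when the local convex extension is a relaxation, and asked for a characterization of all L-extendable functions. Such a characterization was known only for $n\le2$.

We answer this question for $n=3$. A function on $\mathbb Z^3$ is L-extendable if and only if it extends to a diagonally dominant convex function on $\mathbb R^3$. It then has a greatest relaxation, given by an explicit recursion that also decides L-extendability. In every dimension, we extend the theorem of Yokoyama, Iwamasa, and Kimura from the local convex extension to all slope-preserving relaxations, and obtain a strictly larger class. We also show that L-extendability is not a local property for $n\ge3$, and that the characterization by diagonal dominance fails for $n\ge4$.

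**Keywords:** Discrete convex analysis; L-extendability; UJ-convexity; Diagonal dominance; Directed discrete midpoint convexity

## 1. Introduction

A recurring task in discrete convex analysis [15] is to decide, from the values of a function on $\mathbb Z^n$, whether it has a convex extension of a prescribed kind. Integrally convex functions [2], for instance, are those whose local convex extension is convex. The directed discrete midpoint convex (DDM-convex) functions of Tamura and Tsurumi [16] form a subclass of them.

L-extendability, introduced by Hirai [5, 6], asks for a convex extension that is affine on each simplex of the half-integral Union-Jack division [3]. Such relaxations underlie roof duality [4, 13], fixed-parameter algorithms [9], and multiflow algorithms [5].

L-extendability is understood in dimension two [14, Remark 5] and on a single unit hypercube [7]. The integer solution sets of UTVPI systems, which arise as the effective domains, are characterized in [12]. The closest earlier work is that of Yokoyama, Iwamasa, and Kimura [17]. They proved that L-extendable functions are integrally convex. Their main theorem says that the local convex extension is a relaxation exactly when the function is integrally convex and is D-convex on every unit hypercube. The case of arbitrary relaxations is their main open problem.

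We begin by strengthening the necessary condition. Every L-extendable function extends to a diagonally dominant convex function, and is therefore DDM-convex (Theorem 1). Diagonal dominance was linked to integral convexity and DDM-convexity of quadratic forms in [2, 16].

Next we generalize the main theorem of [17] in every dimension. The local convex extension is *slope-preserving*: within each face of a unit hypercube, its slopes along the axes stay in the range of those of the given function. We show that a slope-preserving relaxation exists exactly when the function is DDM-convex and satisfies an exchange identity on each unit hypercube (Theorem 2). This holds under a normalization of the domain that loses no generality. The identity holds for D-convex functions and for all real-valued sums of bivariate functions. The relaxation is then the greatest one, which extends Kolmogorov's theorem on roof duality [13, Theorem 11] to the lattice. A quantitative version applies when the identity holds only approximately (Theorem 3).

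Our main result concerns $n=3$, where we put no restriction on the function or the relaxation. There the condition of Theorem 1 is also sufficient, and a recursion on the centers of the unit cubes produces the greatest relaxation whenever any relaxation exists (Theorem 4).

Finally, we show that the form of these results is forced. For $n\ge3$, no test on boxes of bounded size characterizes L-extendability (Theorem 5). For $n\ge4$, diagonal dominance is insufficient and a greatest relaxation need not exist. We do not obtain an exact criterion for arbitrary functions when $n\ge4$.

## 2. Preliminaries

### 2.1. Notation

Functions take values in $\mathbb R\cup\{+\infty\}$, and a function given on a subset is extended by $+\infty$. We write $\operatorname{dom}f$ for the set where $f$ is finite, and $\delta_P$ for the indicator function of $P$. Put
$$\mathbb H^n=(\tfrac12\mathbb Z)^n,\qquad \Delta_if(x)=f(x+e_i)-f(x),\qquad A=\{\pm e_i\}\cup\{\pm e_i\pm e_j\mid i\ne j\}.$$
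For $z\in\mathbb H^n$, let
$$I(z)=\{i\mid z_i\notin\mathbb Z\},\qquad S(z)=\{\pm e_i\mid i\in I(z)\},\qquad N(z)=\{v\in\mathbb Z^n\mid \|v-z\|_\infty<1\}.$$
We call $z$ a *center* if $|I(z)|=n$. The *local convex extension* $\tilde f(z)$ is the minimum of $\sum_v\lambda_vf(v)$ over all representations $z=\sum_v\lambda_vv$ as a convex combination of $N(z)$.

For $g$ on $\mathbb H^n$ and $s\in S(z)$, put $D_sg(z)=2\bigl(g(z+s/2)-g(z)\bigr)$. If $s,t\in S(z)$ and $t\ne\pm s$, then
$$D_sg(z)+D_tg(z+s/2)=D_tg(z)+D_sg(z+t/2),\tag{1}$$
provided that the values involved are finite.

### 2.2. L-extendability and related convexities

The hyperplanes $2x_i=b$ and $x_i\pm x_j=b$, with $b\in\mathbb Z$, cut $\mathbb R^n$ into the *$\frac12$UJ simplicial division*. The vertices of a maximal simplex form a chain $z^n,\dots,z^0$, where $z^n$ is a center and $z^{k-1}=z^k+s_k/2$ with $s_k\in S(z^k)$. For $g$ on $\mathbb H^n$, let $\hat g$ be its affine interpolation over this division.

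The roundings $[\cdot]_{1/2}$ and $[\cdot]_1$ act coordinatewise and fix $\frac12\mathbb Z$. They send an odd multiple of $\frac14$ to the nearest point of $\mathbb Z+\frac12$ and of $\mathbb Z$, respectively. A function $g$ is *$\frac12$UJ-convex* if
$$g(x)+g(y)\ge g\bigl([\tfrac{x+y}2]_{1/2}\bigr)+g\bigl([\tfrac{x+y}2]_1\bigr)\qquad(x,y\in\mathbb H^n).\tag{2}$$
A *relaxation* of $f$ is a $\frac12$UJ-convex function that agrees with $f$ on $\mathbb Z^n$. If one exists, $f$ is *L-extendable*.

**Proposition 1** ([6, Theorem 4.5 and Example 12]). *A function $g$ is $\frac12$UJ-convex if and only if $\hat g$ is convex.*

A function on $\{0,1\}^n$ is *D-convex* if reflecting some coordinates makes it submodular. By [17, Theorem 3], this holds exactly when its local convex extension is a relaxation.

Let $\mu(x,y)$ be $(x+y)/2$ with each nonintegral coordinate rounded toward $x$. A function $f$ is *DDM-convex* if $f(x)+f(y)\ge f(\mu(x,y))+f(\mu(y,x))$ for all $x,y\in\mathbb Z^n$. Such functions are integrally convex [16, Section 3]. Applying the definition to $x$ and $y+e_i$ gives
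$$f(x)+f(y+e_i)\ge f(x+e_i)+f(y)\qquad\text{whenever } y_i-x_i=\|y-x\|_\infty=1.\tag{M}$$

### 2.3. Effective domains and a local criterion

For $f$ with nonempty effective domain, we always write
$$X=\operatorname{dom}f,\qquad P=\Bigl\{x\in\mathbb R^n\ \Big|\ \langle a,x\rangle\le\sup_{v\in X}\langle a,v\rangle\ \ (a\in A)\Bigr\}.$$
The set $P$ is a convex union of simplices, so $\delta_P$ is $\frac12$UJ-convex. Part (a) below reflects the standard description of convex subcomplexes; see [8].

**Lemma 1.**

(a) *Every relaxation of $f$ is finite on $P\cap\mathbb H^n$. In particular, L-extendability implies $X=P\cap\mathbb Z^n$.*

(b) *Suppose $X=P\cap\mathbb Z^n$. If $x\in X$ and $z\in P\cap\mathbb H^n$, then the point $\pi_z(x)$ of $N(z)$ nearest to $x$ lies in $X$.*

(c) *Suppose $X=P\cap\mathbb Z^n$. A point $z\in\mathbb H^n$ lies in $P$ if and only if $X\cap N(z)$ is nonempty and no coordinate in $I(z)$ is constant on it.*

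*Proof.* (a) For a relaxation $g$, the set $\operatorname{dom}\hat g$ is a convex union of simplices. Its affine hull and its relative facets are cut out by hyperplanes of the division. It is thus an intersection of half-spaces with normals in $A$. Each of these contains $X$, and hence $P$.

(b) Suppose that $y=\pi_z(x)$ violates a defining inequality $\langle a,\cdot\rangle\le b$ of $P$. Then $\langle a,y\rangle\ge b+1\ge\langle a,z\rangle+1$. So $a$ has two nonzero entries, and $a_i(y_i-z_i)=\frac12$ for both. This forces $a_ix_i\ge a_iy_i$ for both, contradicting $x\in P$.

(c) Let $z\in P$ and $i\in I(z)$. By the definition of $P$, the set $X$ has points on both sides of the hyperplane $x_i=z_i$. The "only if" part now follows from (b).

Conversely, let $a\in A$. If $a_i\ne0$ for some $i\in I(z)$, choose $v\in X\cap N(z)$ with $a_i(v_i-z_i)=\frac12$. Otherwise choose any $v\in X\cap N(z)$. In both cases $\langle a,z\rangle\le\langle a,v\rangle$. ∎

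We call $f$ *regular* if $X=P\cap\mathbb Z^n\ne\emptyset$ and $P$ has nonempty interior. Then $P$ is a union of maximal simplices. Real-valued functions are regular.

Assuming regularity loses no generality. The equality $X=P\cap\mathbb Z^n$ is necessary by Lemma 1(a). If $P$ has empty interior, then an equation $x_i=b$ or $x_i=b\pm x_j$ with $b\in\mathbb Z$ holds on $P$, and we eliminate $x_i$. This substitution commutes with both roundings and with local convex extension. The relaxations of the reduced function therefore correspond to those relaxations of $f$ that are $+\infty$ off the hyperplane. Any relaxation of $f$ can be raised to one of this kind.

The next lemma is the lattice form of the local criterion for bisubmodularity in [1].

**Lemma 2.** *Let $f$ be regular and $\operatorname{dom}g=P\cap\mathbb H^n$. Then $g$ is $\frac12$UJ-convex if and only if the following hold whenever all points involved lie in $P$:*

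- (L1) $D_sg(z)\ge D_sg(z+t/2)$ *for $s,t\in S(z)$ with $t\ne\pm s$;*
- (L2) $D_sg(z)+D_{-s}g(z)\ge0$ *if $S(z)=\{s,-s\}$;*
- (L3) $D_sg(c)+D_{-s}g(c+s)\le0$ *for every center $c$ and $s\in S(c)$.*

*Proof.* These are the instances of (2) for the pairs $\{z+s/2,z+t/2\}$, $\{z\pm s/2\}$, and $\{c,c+s\}$.

Conversely, two maximal simplices with a common facet differ in an intermediate vertex, in the integer vertex, or in the center. Conditions (L1), (L2), and (L3), respectively, say that $\hat g$ is convex across that facet. Hence $\hat g$ is convex along generic segments in $P$, and by continuity on all of $P$. Apply Proposition 1. ∎

## 3. A Stronger Necessary Condition for L-Extendability

A $C^2$ function $\phi$ on $\mathbb R^n$ has a *diagonally dominant Hessian* if $\partial_{ii}\phi\ge\sum_{j\ne i}|\partial_{ij}\phi|$ everywhere, for all $i$. Equivalently, its Hessian is everywhere a nonnegative combination of the matrices $aa^\top$ with $a\in A$.

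**Definition 1.** A function $\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *diagonally dominant* if it is the pointwise limit on $\mathbb R^n$ of a sequence of $C^2$ functions with diagonally dominant Hessians.

Such functions are convex. Inequalities between finite sums of function values, such as (2), pass to these limits.

**Theorem 1** (L-extendability implies diagonal dominance). *If $g$ is $\frac12$UJ-convex, then $\hat g$ is diagonally dominant. The restriction of a diagonally dominant function to $\mathbb Z^n$ is DDM-convex. In particular, L-extendable functions are DDM-convex.*

*Proof.* The function $+\infty$ is a limit of constants, so assume $\operatorname{dom}g\ne\emptyset$. Put
$$g_m(x)=\inf_{y\in\mathbb H^n}\{g(y)+m\|x-y\|_1\}\qquad(x\in\mathbb H^n).$$
Since $\hat g$ has an affine minorant, $g_m$ is real-valued for large $m$, and $g_m\to g$ pointwise. Hence $\hat g_m\to\hat g$ pointwise. By Proposition 1, $\|x-y\|_1$ satisfies (2) jointly in $(x,y)$. Sums and partial infima preserve (2), so $g_m$ is $\frac12$UJ-convex.

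The function $\hat g_m$ is convex and Lipschitz. Its distributional Hessian is a sum over the facets of the division. A facet with normal $a\in A$ contributes a nonnegative multiple of $aa^\top$ times surface measure. Convolution with a sufficiently narrow smooth probability density thus gives a function within $1/m$ of $\hat g_m$ whose Hessian is diagonally dominant. This proves the first assertion.

For the second, we may assume that $\phi$ is $C^2$ with a diagonally dominant Hessian. Put $p=\mu(x,y)-x$ and $q=\mu(y,x)-x$, so that $p+q=y-x$. Each of $p,q$ arises from $y-x$ by applying an odd nondecreasing function to all coordinates. Therefore $\langle a,p\rangle\langle a,q\rangle\ge0$ for all $a\in A$, and
$$\phi(x)+\phi(y)-\phi(x+p)-\phi(x+q)=\int_0^1\!\!\int_0^1p^\top\nabla^2\phi(x+\lambda p+\tau q)\,q\;d\lambda\,d\tau\ge0.\qquad∎$$

## 4. Characterizations of L-Extendability

### 4.1. Slope-preserving relaxations in arbitrary dimension

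Let $f$ be regular. A pair $(z,s)$ with $s\in S(z)$ is *admissible* if $z$ and $z+s/2$ lie in $P$. For such a pair, define
$$M_s(z)=\max\{f(v+s)-f(v)\mid v,\,v+s\in X\cap N(z)\}.$$
The set is nonempty. Indeed, Lemma 1(c) gives $v\in X\cap N(z)$ with $\langle s,v-z\rangle<0$, and $v+s=\pi_{z+s/2}(v)\in X$ by Lemma 1(b).

**Lemma 3.** *Let $(z,s)$ be admissible.*

(a) *Every relaxation $g$ satisfies $D_sg(z)\ge M_s(z)$.*

(b) *If $\tilde f(z)<+\infty$, then $D_s\tilde f(z)\le M_s(z)$.*

*Proof.* (a) Let $v$ attain $M_s(z)$. Two instances of (2) are
$$g(v+s/2)+g(z+s/2)\ge g(z)+f(v+s),\qquad f(v)+f(v+s)\ge2g(v+s/2).$$
Add twice the first to the second.

(b) Apply $\pi_{z+s/2}$ to an optimal convex combination for $\tilde f(z)$. Half of the mass moves by $s$, staying in $X$, and the rest is fixed. The result represents $z+s/2$, and its cost is at most $\tilde f(z)+\frac12M_s(z)$. ∎

**Definition 2.** A relaxation $g$ is *slope-preserving* if $\operatorname{dom}g=P\cap\mathbb H^n$ and $D_sg(z)\le M_s(z)$ for all admissible pairs.

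By Lemmas 1(a) and 3(b), $\tilde f$ is slope-preserving whenever it is a relaxation.

Let $s,t\in S(z)$ with $t\ne\pm s$, and suppose that $z$, $z+s/2$, $z+t/2$, and $z+(s+t)/2$ lie in $P$. Put
$$\omega_{s,t}(z)=\bigl[M_s(z)-M_s(z+t/2)\bigr]-\bigl[M_t(z)-M_t(z+s/2)\bigr].\tag{3}$$
We say that $f$ satisfies the *exchange identity* if all these numbers vanish. By Lemma 1(c), this is a separate condition on the restriction of $f$ to each unit hypercube.

**Theorem 2** (Slope-preserving relaxations). *For a regular function $f$ on $\mathbb Z^n$, the following are equivalent.*

(i) *$f$ has a slope-preserving relaxation.*

(ii) *$f$ is L-extendable and satisfies the exchange identity.*

(iii) *$f$ is DDM-convex and satisfies the exchange identity.*

(iv) *$f$ satisfies* (M) *and the exchange identity.*

*In this case the slope-preserving relaxation is unique and is the pointwise greatest relaxation of $f$. It is given by*
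$$g(z)=g(z+s/2)-\tfrac12M_s(z)\qquad((z,s)\text{ admissible}).\tag{4}$$

*Proof.* Under (i), Lemma 3(a) gives $D_sg=M_s$, which is (4). The exchange identity then follows from (1), so (ii) holds. Theorem 1 gives (ii)⇒(iii), and (iii)⇒(iv) is immediate.

Assume (iv). We construct $g$ on $P\cap\mathbb H^n$ satisfying (4), by induction on $k=|I(z)|$. For $k=0$ put $g=f$. For $k=1$ take the average of $f$ over the two points of $N(z)$, which lie in $X$ by Lemma 1(c).

Let $k\ge2$ and $F=P\cap\operatorname{conv}N(z)$. The $k$-dimensional simplices in $F$ are chains $z,z+s/2,\dots$. Since $P$ is a union of maximal simplices, such a chain exists, and every admissible $(z,s)$ begins one. Since $F$ is convex, a generic segment joins any two of these simplices through a sequence in which consecutive members share a facet.

Suppose that consecutive members have different second vertices $z+s/2$ and $z+t/2$. They then share the third vertex, which must be $w=z+(s+t)/2$. By induction,
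$$g(z+s/2)-\tfrac12M_s(z)=g(w)-\tfrac12\bigl(M_s(z)+M_t(z+s/2)\bigr).$$
By the exchange identity, the right side is symmetric in $s$ and $t$. Thus (4) defines $g(z)$ independently of $s$.

We now apply Lemma 2. Condition (L1) holds because $N(z+t/2)\subseteq N(z)$, and (L2) holds with equality. For (L3), we have
$$M_{e_i}(c)+M_{-e_i}(c+e_i)=\Delta_if(x)-\Delta_if(y)\tag{5}$$
for some $x,y$ with $x+e_i,\,y\in N(c+e_i/2)$. This is nonpositive by (M). Hence (i) holds.

Finally, let $g'$ be any relaxation. Lemma 3(a) gives $g'(z)\le g'(z+s/2)-\frac12M_s(z)$, so $g'\le g$ by induction on $k$. ∎

**Proposition 2.** *Let $f$ be regular, and let $h$ be its restriction to a unit hypercube. The exchange identity holds on that hypercube in each of the following cases.*

(a) *$h$ is D-convex.*

(b) *$h$ is real-valued, and there are signs $\sigma_{ij}=\sigma_{ji}\in\{\pm1\}$ such that $\sigma_{ij}\Delta_i\Delta_jh\ge0$ for all $i\ne j$, and $\Delta_i\Delta_j\Delta_kh=0$ for all distinct $i,j,k$ with $\sigma_{ij}\sigma_{jk}\sigma_{ik}=1$.*

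*Proof.* (a) By [17, Theorem 3], $\tilde h$ is a relaxation of $h$. By Lemma 1(a) and (c), it is finite at all half-integral points of $P$ in the hypercube. The proof of Lemma 3 uses only points of the hypercube, so $D_s\tilde h=M_s$ there. Apply (1).

(b) The hypothesis is invariant under reflections and permutations, so let the hypercube be $\{0,1\}^n$ and let $s=e_1$, $t=e_2$. The difference $\Delta_ih$ is maximized by setting each free coordinate $x_k$ to $(1+\sigma_{ik})/2$. If $\sigma_{12}=1$, both brackets in (3) vanish.

If $\sigma_{12}=-1$, both brackets are values of $-\Delta_1\Delta_2h$. The two points of evaluation differ only in coordinates $k$ with $\sigma_{1k}\ne\sigma_{2k}$. For these $k$ we have $\sigma_{12}\sigma_{1k}\sigma_{2k}=1$, so $\Delta_1\Delta_2h$ does not depend on $x_k$. ∎

Case (b) covers every quadratic function on a hypercube, which gives the following.

**Corollary 1.** *A sum $\sum_{i<j}f_{ij}(x_i,x_j)$ of arbitrary real-valued functions on $\mathbb Z^2$ is L-extendable if and only if it is DDM-convex.*

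**Example 1.** For $n\ge3$, the function $\sum_{i<j}(x_i+x_j)^2$ has a diagonally dominant Hessian, so it satisfies Theorem 2(iii). Its mixed differences are all positive, and no reflection makes them all nonpositive. It is therefore not D-convex on any unit hypercube. Hence the class of Theorem 2 strictly contains that of [17, Theorem 4].

A violation of the exchange identity can be compensated by slack in (M).

**Theorem 3** (Approximate exchange). *Let $n\ge2$ and $f:\mathbb Z^n\to\mathbb R$. Let $\gamma$ be the infimum of $\Delta_if(y)-\Delta_if(x)$ over all $i,x,y$ as in* (M)*, and let $\kappa=\sup|\omega_{s,t}(z)|$. For L-extendability, $\gamma\ge0$ is necessary and $\gamma\ge2n(n-1)\kappa$ is sufficient.*

*Proof.* Necessity follows from Theorem 1. For sufficiency, put $g_0=f$ on $\mathbb Z^n$, and define $g_0(z)$ recursively as the average of $g_0(z+s/2)-\frac12M_s(z)$ over $s\in S(z)$. Then $r_s(z)=D_sg_0(z)-M_s(z)$ satisfies $\sum_sr_s(z)=0$.

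We claim that $|r_s(z)|\le(k-1)\kappa$, where $k=|I(z)|$. For $k=1$ we have $r_s(z)=0$. For $k\ge2$, choose $s$ maximizing $|r_s(z)|$. By (1),
$$r_s(z)-r_t(z)=r_s(z+t/2)-r_t(z+s/2)-\omega_{s,t}(z).$$
Average over the $2k-2$ vectors $t\in S(z+s/2)$. The terms $r_t(z+s/2)$ sum to zero, so induction gives
$$\Bigl|r_s(z)+\frac{r_s(z)+r_{-s}(z)}{2k-2}\Bigr|\le(k-1)\kappa.$$
By the choice of $s$, the two summands do not have opposite signs. The claim follows.

Put $g(z)=g_0(z)-\frac\kappa2\sum_{j=0}^{k-1}j^2$. Then $g$ extends $f$, and
$$(k-1)(k-2)\kappa\le D_sg(z)-M_s(z)\le k(k-1)\kappa.$$
The lower bound for $k$ equals the upper bound for $k-1$, so (L1) holds. Condition (L2) holds with equality. By (5), the left side of (L3) is at most $-\gamma+2n(n-1)\kappa\le0$. ∎

### 4.2. A complete characterization in dimension three

Let $n=3$, and let $\Lambda$ be the lattice formed by the integer points and the centers. Put $U=\{\pm\frac12\}^3$. For $u\in U$, let $u^i=u-2u_ie_i$ be $u$ with its $i$th sign reversed. For a function $H$ on $\Lambda$, consider the following system (B), in which $x\in\Lambda$, $u\in U$, and $i\in\{1,2,3\}$:
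$$H(x+u)+H(x-u)\ge2H(x),\tag{B1}$$
$$H(x-2u_ie_i)+H(x+u)\ge H(x)+H(x+u^i),\tag{B2}$$
$$H(x+u^1)+H(x+u^2)+H(x+u^3)\ge H(x+u)+2H(x).\tag{B3}$$
Replacing $(x,u)$ by $(x+u^i,-u)$ leaves (B2) unchanged. So in (B2) we may always take $x$ to be a center.

**Lemma 4.** *Every diagonally dominant function $\phi$ on $\mathbb R^3$ satisfies* (B).

*Proof.* By taking limits, translating, and reflecting, we may assume that $\phi$ is $C^2$ with a diagonally dominant Hessian, $x=\mathbf 0$, and $u=\frac12\mathbf 1$. Convexity gives (B1). Diagonal dominance gives
$$\partial_i\phi(y+d)\ge\partial_i\phi(y)\qquad\text{whenever }d_i=\|d\|_\infty.\tag{6}$$
Integrating (6) with $d=u$ over $y\in[-e_i,\mathbf 0]$ yields (B2).

For $\tau\in[0,1]$, the vector $d=\tau u-(u^i+\tau e_i)$ has $i$th entry $(1-\tau)/2$ and other entries $-(1-\tau)/2$. Hence (6) gives
$$\phi(u)-\phi(u^i)=\int_0^1\partial_i\phi(u^i+\tau e_i)\,d\tau\le\int_0^1\partial_i\phi(\tau u)\,d\tau.$$
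The right sides sum over $i$ to $2(\phi(u)-\phi(\mathbf 0))$, and (B3) follows. ∎

By Theorem 1, every $\frac12$UJ-convex function satisfies (B). Applied to $\delta_P$, this shows:

(∗) If the points on the left of an inequality of (B) lie in $P$, so do those on the right.

Conversely, a solution of (B) can be completed to a relaxation. Define $H^\circ$ on $\mathbb H^3$ by $H^\circ=H$ on $\Lambda$ and
$$H^\circ(z)=\tfrac12\min\{H(x)+H(y)\mid x,y\in\Lambda,\ x+y=2z,\ \|x-y\|_\infty=1\}\qquad(z\notin\Lambda).\tag{7}$$
The minimum is over three pairs. One is parallel to an axis, and the other two are the diagonals of the unit square through $z$ perpendicular to that axis.

**Lemma 5.** *Let $f$ be regular. Suppose that $H$ extends $f$, has $\operatorname{dom}H=P\cap\Lambda$, and satisfies* (B)*. Then $H^\circ$ is a relaxation of $f$.*

*Proof.* Since $P$ is convex, $\operatorname{dom}H^\circ\subseteq P$. If $z\in P\cap\mathbb H^3$ is not in $\Lambda$, then $|I(z)|\in\{1,2\}$. By Lemma 1(c), $X\cap N(z)$ then contains two points with midpoint $z$. Thus $\operatorname{dom}H^\circ=P\cap\mathbb H^3$, and Lemma 2 applies. Conditions (L2) and (L3) follow by choosing the axis-parallel pair in (7).

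In (L1), either $z$ or $z+(s+t)/2$ lies in $\Lambda$. Both (B) and (7) are invariant under translations by $\Lambda$ and signed permutations of coordinates. It therefore suffices to derive from (B) that
$$2H^\circ(e_1/2)+2H^\circ(e_2/2)\ge2H(\mathbf 0)+2H^\circ(w),\qquad w=(\tfrac12,\tfrac12,0).\tag{8}$$
For suitable $\alpha,\beta\in\{\pm\frac12\}$, we have
$$2H^\circ(e_1/2)=H(\mathbf 0)+H(e_1)\quad\text{or}\quad H(w+\alpha e_3)+H(\tfrac12,-\tfrac12,-\alpha),$$
$$2H^\circ(e_2/2)=H(\mathbf 0)+H(e_2)\quad\text{or}\quad H(w+\beta e_3)+H(-\tfrac12,\tfrac12,-\beta).$$
Moreover, $2H^\circ(w)$ is at most each of $H(e_1)+H(e_2)$ and $H(w+e_3/2)+H(w-e_3/2)$. There are four cases, and in each we use (B) only at $x=\mathbf 0$.

1. *Both pairs are axis-parallel.* Then (8) is immediate.
2. *Exactly one is axis-parallel, say the first.* Inequality (B2) with $i=1$ gives
$$H(e_1)+H(-\tfrac12,\tfrac12,-\beta)\ge H(\mathbf 0)+H(w-\beta e_3).$$
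Add $H(\mathbf 0)+H(w+\beta e_3)$ to both sides.
3. *Both are diagonal and $\beta=-\alpha$.* Inequality (B1) gives
$$H(\tfrac12,-\tfrac12,-\alpha)+H(-\tfrac12,\tfrac12,\alpha)\ge2H(\mathbf 0).$$
Add $H(w+\alpha e_3)+H(w-\alpha e_3)$ to both sides.
4. *Both are diagonal and $\beta=\alpha$.* Inequality (B3) with $u=w-\alpha e_3$ gives
$$H(-\tfrac12,\tfrac12,-\alpha)+H(\tfrac12,-\tfrac12,-\alpha)+H(w+\alpha e_3)\ge H(w-\alpha e_3)+2H(\mathbf 0).$$
Add $H(w+\alpha e_3)$ to both sides.

In every case (8) follows. ∎

It remains to choose the values at the centers. Let $f$ be regular, and let $C$ be the set of centers in $P$. For a function $G$ on $C$ and $c\in C$, let $(TG)(c)$ be the minimum, over $u\in U$ and $i\in\{1,2,3\}$, of
$$\begin{aligned}
&\tfrac12\bigl(f(c+u)+f(c-u)\bigr), &&\tfrac12\Bigl(\sum_{j=1}^3f(c+u^j)-f(c+u)\Bigr),\\
&G(c-2u_ie_i)+f(c+u)-f(c+u^i),\qquad &&\sum_{j=1}^3G(c-2u_je_j)-2f(c-u).
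\end{aligned}\tag{9}$$
Expressions that involve a point outside $P$ are omitted.

For real-valued $G$, let $H_G$ equal $f$ on $\mathbb Z^3$, $G$ on $C$, and $+\infty$ at the other centers. The four expressions in (9) are the upper bounds on $G(c)$ given by (B1) at a center, (B3) at a center, (B2), and (B3) at an integer point. Only (B1) at integer points is left over. By (∗), $H_G$ therefore satisfies (B) if and only if $G\le TG$ and
$$G(v+u)+G(v-u)\ge2f(v)\qquad(v\in\mathbb Z^3,\ u\in U,\ v\pm u\in C).\tag{10}$$

Put $G_0\equiv+\infty$ and $G_{k+1}=TG_k$. Since $T$ is order-preserving, the sequence is nonincreasing. Let $G_*$ be its pointwise limit, which may take the value $-\infty$.

**Lemma 6.** *The function $G_1$ is real-valued.*

*Proof.* Let $c\in C$, and identify $N(c)$ with $\{0,1\}^3$. By Lemma 1(c), no coordinate is constant on $Y=X\cap N(c)$. If $Y$ contains two opposite vertices, the first expression in (9) is available.

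Otherwise $Y$ contains two points at Hamming distance two, say $110$ and $101$. It also contains a point with first coordinate $0$, which must be $011$ or $000$. So $Y$ contains all three neighbors of $111$ or of $100$. By (∗), the second expression is available. ∎

**Theorem 4** (Functions on the three-dimensional lattice). *For every $f:\mathbb Z^3\to\mathbb R\cup\{+\infty\}$, the following are equivalent.*

(i) *$f$ is L-extendable.*

(ii) *$f$ is the restriction of a diagonally dominant function on $\mathbb R^3$.*

*If $f$ is regular, they are also equivalent to:*

(iii) *$G_*$ is real-valued and satisfies* (10).

*In that case $(H_{G_*})^\circ$ is the pointwise greatest relaxation of $f$.*

*Proof.* Theorem 1 gives (i)⇒(ii). For (ii)⇒(i), let $f=\phi|_{\mathbb Z^3}$, where $\phi=\lim\phi_m$ as in Definition 1. By Lemmas 4 and 5, applied with $P=\mathbb R^3$, each $(\phi_m|_\Lambda)^\circ$ satisfies (2). By (7), these functions converge pointwise to $(\phi|_\Lambda)^\circ$. The limit satisfies (2) and extends $f$.

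Now let $f$ be regular, and assume (i). Let $g$ be any relaxation and put $G=g|_C$. Then $G$ is real-valued by Lemma 1(a). Since $g$ satisfies (B), we have $G\le TG$ and (10). Induction gives $G\le G_k$ for all $k$, so $G\le G_*$. Together with Lemma 6, this proves (iii).

Assume (iii). Each $(TG)(c)$ is a minimum of finitely many affine functions of finitely many values of $G$, so $G_*=TG_*$. Thus $H_{G_*}$ satisfies (B), and $(H_{G_*})^\circ$ is a relaxation by Lemma 5.

We have also seen that every relaxation $g$ satisfies $g\le H_{G_*}$ on $\Lambda$. Convexity of $\hat g$ and (7) then give $g\le(H_{G_*})^\circ$ everywhere. ∎

On a unit square, a greatest relaxation was found in [7, Theorem 2]. The termination argument in part (c) below is the usual one for value iteration on Horn or gainfree Leontief systems [10, 11].

**Corollary 2.**

(a) *For $n\le3$, every L-extendable $f$ has a greatest relaxation, and $x\mapsto f(\alpha x)$ is L-extendable for every positive integer $\alpha$.*

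(b) *A regular L-extendable $f$ on $\mathbb Z^3$ has a relaxation $g$ with $\inf g=\inf f$ if and only if $G_*\ge\inf f$.*

(c) *If $f$ is regular on $\mathbb Z^3$ and $m=|C|<\infty$, then $f$ is L-extendable if and only if $G_{m+1}=G_m$ and $G_m$ satisfies* (10)*. This test uses $O(m^2)$ arithmetic operations.*

*Proof.* (a) For $n<3$, add dummy variables. The first claim follows from Theorem 4 and the reduction in Section 2.3. The second follows because $\phi(\alpha x)$ is diagonally dominant whenever $\phi$ is.

(b) By (7), the greatest relaxation has infimum $\min\{\inf f,\inf G_*\}$.

(c) Sufficiency follows from Theorem 4. Let $f$ be L-extendable. Then $G_*$ is the greatest real solution of $G\le TG$. The sets $Z_k=\{c\mid G_k(c)=G_*(c)\}$ are nondecreasing. Suppose $Z_{k+1}=Z_k\ne C$.

For $c\notin Z_k$, every expression in (9) attaining $(TG_*)(c)$ involves a center outside $Z_k$, since otherwise $c\in Z_{k+1}$. Raising $G_*$ by a small $\varepsilon>0$ on $C\setminus Z_k$ raises each such expression by at least $\varepsilon$ and lowers none. This gives a larger solution, a contradiction. Hence $Z_m=C$. Each application of $T$ takes $O(m)$ operations. ∎

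**Example 2.** Let $f=x_1x_2x_3$ on $\{0,1\}^3$, and let $c=\frac12\mathbf 1$. Here $\omega_{e_1,-e_2}(c)=1$, so $f$ has no slope-preserving relaxation. Its greatest relaxation has the value $G_*(c)=-\frac12$ at $c$, whereas $\tilde f(c)=0$.

### 4.3. Sharpness of the characterizations

For real-valued functions, condition (iv) of Theorem 2 can be checked on boxes of side two. The recursion in Theorem 4 has unbounded range, and this cannot be avoided.

**Theorem 5** (L-extendability is not local). *Let $n\ge3$, let $R$ be a positive integer, and put $K=R+3$. The function*
$$f(x)=\tfrac12x_1^2+\Bigl\lfloor\frac{x_1+x_2+x_3}3\Bigr\rfloor+K(x_2^2+x_3^2)$$
*is not L-extendable on $\mathbb Z^n$. However, on every integer box of side at most $R$, it agrees with a real-valued L-extendable function.*

*Proof.* It suffices to treat $n=3$. Let $q$ be the quadratic function obtained by removing the floor, so that $-1\le f-q\le0$.

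On the unit cube with center $c$, the difference $\Delta_1f$ takes exactly the values $c_1$ and $c_1+1$. For a real-valued extension $H$ of $f$, the inequalities (B2) with $i=1$ therefore read
$$H(c)-H(c-e_1)\le c_1,\qquad H(c+e_1)-H(c)\ge c_1+1.$$
Since $q(c+e_1)-q(c)=c_1+\frac56$, together they are equivalent to
$$(H-q)(c+e_1)=(H-q)(c)+\tfrac16\qquad\text{for all centers }c.\tag{11}$$
But (B1) gives $(H-q)(c)\le\frac18+\frac K2$ for all centers $c$. So (B) has no real-valued solution extending $f$, and $f$ is not L-extendable.

Now restrict $f$ to a slab $P=\{b\le x_1\le b+R\}$ with $b\in\mathbb Z$. At the centers in $P$, put $H(c)=q(c)+(c_1-b)/6$. Then (11) holds within $P$, and hence so does (B2) for $i=1$.

The function $q$ satisfies every other inequality of (B) with slack at least $K$. Each side of such an inequality has at most three terms, counted with multiplicity, and $-1\le H-q\le R/6$ on $P\cap\Lambda$. So within $P$, the function $H$ satisfies it with slack at least $K-3-R/2\ge0$. By (∗) and Lemma 5, $H^\circ$ is a relaxation of the restriction of $f$ to the slab.

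Finally, let $B$ be an integer box in the slab, and put $g=H^\circ+\delta_B$. For large $m$, the function $g_m$ from the proof of Theorem 1 is real-valued and $\frac12$UJ-convex, and it equals $g$ on $B$. ∎

The next two examples show that the equivalence (i)⇔(ii) of Theorem 4 and both claims of Corollary 2(a) fail for $n=4$. Adding dummy variables gives the same for all $n\ge4$.

**Example 3** (Diagonal dominance and scaling). On $\mathbb R^4$, let
$$\phi(x)=\sum_{i<j}(x_i+x_j)^2+x_4^2+\frac1{20}\Bigl(\|x\|_2^2+\cos\pi(x_1+x_2+x_3-x_4)\Bigr).$$
The cosine contributes $\theta aa^\top$ to the Hessian, where $a=(1,1,1,-1)$ and $|\theta|\le\pi^2/20<\frac12$. Hence $\partial_{ii}\phi-\sum_{j\ne i}|\partial_{ij}\phi|$ equals $\frac1{10}$ for $i\le3$, and equals $\frac{21}{10}+4\theta>\frac1{10}$ for $i=4$. So $\phi$ is diagonally dominant.

Let $f=\phi|_{\mathbb Z^4}$. Direct computation gives
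$$\Delta_i\Delta_jf(x)=2+\tfrac15(-1)^{x_1+\dots+x_4}>0\quad(i\ne j),$$
$$\Delta_if(x+2e_i-\mathbf 1)=\Delta_if(x)+\tfrac1{10}\quad(i\le3).$$

Suppose that $g$ is a relaxation of $f$. Let $s=e_i\in S(z)$ with $i\le3$, and put $w=\lceil z\rceil$ and $c=w-\frac12\mathbf 1$. As the mixed differences are positive,
$$M_s(z)=\Delta_if(w-e_i),\qquad -M_{-s}(c+s)=\Delta_if(w+e_i-\mathbf 1).$$
By Lemma 3(a), (L1), and (L3),
$$M_s(z)\le D_sg(z)\le D_sg(c)\le-D_{-s}g(c+s)\le-M_{-s}(c+s)=M_s(z)+\tfrac1{10}.$$
Since $f$ is even, the bounds $0\le D_sg(z)-M_s(z)\le\frac1{10}$ also hold for $s=-e_i$. By (1), $|\omega_{e_1,-e_2}(z)|\le\frac15$. However, at $z=(\frac12,\frac12,\frac12,0)$,
$$\omega_{e_1,-e_2}(z)=\Delta_1\Delta_2f(e_3)-\Delta_1\Delta_2f(\mathbf 0)=-\tfrac25.$$
Thus $f$ is not L-extendable.

Next put $f_\alpha(x)=\alpha^2\phi(x/\alpha)$ for a positive integer $\alpha$. The Hessian bound gives $\gamma\ge\frac1{10}$ for $f_\alpha$. The third derivatives of $\phi$ are bounded, so on every unit hypercube $f_\alpha$ is within $O(1/\alpha)$ of a quadratic function, uniformly over the hypercubes. By Proposition 2(b), $\kappa=O(1/\alpha)$. Theorem 3 shows that $f_\alpha$ is L-extendable for large $\alpha$, although its scaling $f_\alpha(\alpha x)=\alpha^2f(x)$ is not.

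**Example 4** (No greatest relaxation). Let $h=x_1x_2\max\{x_3,x_4\}$ on $\{0,1\}^4$. On $[0,1]^4$, put
$$g'(x)=\max\{0,x_1+x_2-1\}-\min\{x_1,x_2,1-x_3,1-x_4\},$$
$$g''(x)=x_3+x_4-\sum_{v\in\{0,1\}^4}\bigl(v_3+v_4-h(v)\bigr)\min_i\bigl(1-|x_i-v_i|\bigr).$$
Both functions extend $h$, are convex, and are affine on each simplex. So both give relaxations. For $c=\frac12\mathbf 1$ and $z=(\frac12,\frac12,0,0)$, we have $g'(c)=-\frac12$ and $g''(z)=0$. By (L1) and Example 2, every relaxation $g$ satisfies
$$g(c)+g(z)\le g(c-e_3/2)+g(c-e_4/2)\le-1.$$
Hence no relaxation dominates both $g'$ and $g''$.

## 5. Conclusion

In dimension three, L-extendability is equivalent to the existence of a diagonally dominant extension, and a monotone recursion decides it and yields the greatest relaxation. In every dimension, the functions with a slope-preserving relaxation have a local description, and they strictly include those that are L-extendable through their local convex extensions. No local description of all L-extendable functions exists for $n\ge3$, and diagonal dominance characterizes them exactly when $n\le3$.

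For $n\ge4$, an exact criterion for functions that violate the exchange identity remains open. By Theorem 5 and Example 3, it can be neither local nor invariant under scaling. It would also be interesting to find the best constant in Theorem 3.
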